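# Source Location Problems with a Uniform Concave Supply Cost

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the extended source location problem with arc-connectivity requirements when every vertex has the same monotone concave cost function $c$. We treat undirected networks with arbitrary demands and directed networks with uniform demands. In both classes a minimum number of sources can be found in polynomial time, whereas the known approximation ratio for concave costs is logarithmic in the total demand.

We prove three results for both classes. First, for each fixed $c$, the problem is polynomially solvable if $c$ is affine on $(0,\infty)$, and strongly NP-hard otherwise. Second, a strongly polynomial greedy algorithm finds one supply that is a 2-approximation for all $c$ simultaneously. Third, for rational capacities and demands and an oracle for $c$, a $(1+\varepsilon)$-approximation can be computed in time $2^{2^{O(1/\varepsilon)}}$ times a fixed polynomial in the input size. Unless P = NP, none of the hard cases has a fully polynomial-time approximation scheme.

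## 1 Introduction

A source location problem asks where facilities should be placed in a network so that each vertex can exchange a prescribed amount of flow with them. Sakashita, Makino and Fujishige [13, 14] introduced the *extended* problem, in which one also chooses the size $x(v)$ of the facility at each vertex $v$ and pays a monotone concave cost $c_v(x(v))$. They gave a $(1+\ln D)$-approximation algorithm for integral capacities and demands, where $D$ is the total demand. They also showed that a logarithmic ratio is unavoidable under a standard complexity assumption [14].

Their reduction for edge-connectivity makes some vertices free and others prohibitively expensive. The price of a server, however, often depends on its size and not on its site. We therefore ask how hard the problem is when economies of scale are the only feature of the cost.

Let $\mathcal N=(G=(V,A),u)$ be a network with $n$ vertices, capacities $u$ and demands $d^-,d^+$. Given a *supply* $x\in\mathbb R_+^V$, join a new vertex to each $w\in V$ by arcs of capacity $x(w)$ in both directions. Let $\lambda^-(x;v)$ be the maximum flow value from the new vertex to $v$, and let $\lambda^+(x;v)$ be that in the opposite direction. Our problem is

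$$
\begin{array}{ll}
\text{Minimize} & \mathrm{cost}(x)=\sum_{v\in V}c(x(v))\\
\text{subject to} & \lambda^-(x;v)\ge d^-(v),\quad \lambda^+(x;v)\ge d^+(v),\quad x(v)\ge 0\qquad(v\in V).
\end{array}\tag{1.1}
$$

Throughout, a *cost function* is a monotone concave function $c:\mathbb R_+\to\mathbb R_+$ with $c(0)=0$. A jump at $0$, representing a setup cost, is allowed.

If $c(z)=1$ for all $z>0$, then (1.1) minimizes the number of sources. This can be done in polynomial time in the following classes.

- **(U)** Undirected networks with an arbitrary demand $d=d^-=d^+$ (Tamura *et al.* [16], Arata *et al.* [1]).
- **(D)** Directed networks in which $d^-$ and $d^+$ are constants (Bárász *et al.* [2], van den Heuvel and Johnson [9]).

For directed networks with arbitrary demands, even the number of sources is $\Omega(\log n)$-hard to approximate [11]. For undirected networks with a uniform demand, the constraints reduce to a laminar family, and the extended problem is polynomially solvable [13]. Thus (U) and (D) are the cases that remain. To our knowledge, the complexity of (1.1) has not been studied in either class, and $1+\ln D$ is the best known ratio. The later ratio $O(\max_v d(v))$ of Kortsarz and Nutov [11] concerns setup costs only.

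| Network, demand | Number of sources | Problem (1.1), known | Problem (1.1), this paper |
|---|---|---|---|
| undirected, uniform | polynomial [1] | polynomial [13] | |
| undirected, arbitrary | polynomial [1, 16] | $1+\ln D$ [14] | strongly NP-hard, EPTAS |
| directed, uniform | polynomial [2, 9] | $1+\ln D$ [14] | strongly NP-hard, EPTAS |
| directed, arbitrary | $\Omega(\log n)$-hard [11] | $1+\ln D$ [14] | |

Figure 1: Arc-connectivity requirements with a uniform cost. The ratio $1+\ln D$ needs integral data, and the EPTAS needs rational data.

We show that, in (U) and (D), a setup cost plus a linear running cost is tractable, and every other cost function makes (1.1) strongly NP-hard. Nevertheless, the logarithm disappears. One supply, computed without knowing $c$, is within a factor of 2 of the optimum for every cost function. When $c$ is known and the data are rational, there is an efficient polynomial-time approximation scheme (EPTAS), that is, a scheme in which the degree of the polynomial does not depend on $\varepsilon$. Both algorithms extend to fractional edge-connectivity augmentation in undirected networks with rational pairwise requirements and a uniform concave vertex cost.

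We build on two known structures. The feasible supplies form a contrapolymatroid, as in Frank [4], and the relevant constraints are subtrees of one tree, as in [2, 9, 15]. The first structure alone is not enough, since uniform concave minimization over a general contrapolymatroid contains set cover (see [3] for the related entropy objective). We also borrow the reduction to the functions $\min\{z,\theta\}$ from Goel and Estrin [7], piecewise linear approximation of concave costs (see [12]), and the shifting technique [10]. The main new ingredients are a comparison of $2k-1$ greedy sources with any $k$ sources (Lemma 5.1), and a normal form that leaves only a bounded number of choices in a subtree of bounded cost (Lemma 5.6).

Section 2 describes the feasible supplies, and Section 3 classifies the cost functions. Section 4 gives the tree decomposition used by the algorithms of Section 5. Section 6 contains concluding remarks.

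## 2 Definitions and Preliminaries

From now on the instance belongs to (U) or (D). We write $x(W)=\sum_{v\in W}x(v)$, $W+v=W\cup\{v\}$ and $W-v=W\setminus\{v\}$. Let $u^-(W)$ and $u^+(W)$ be the capacities entering and leaving $W$. In an undirected network, let $u(W)$ be the cut capacity and let $d(W)=\max_{v\in W}d(v)$. The three cut functions are submodular. Moreover, $u$ is *posimodular*:
$$u(X)+u(Y)\ge u(X\setminus Y)+u(Y\setminus X).$$

For a nonempty $W\subseteq V$, define
$$
p(W)=\begin{cases}d(W)-u(W)&\text{in (U)},\\ \max\{d^--u^-(W),\ d^+-u^+(W)\}&\text{in (D)}.\end{cases}
$$
By [14, Lemma 4.1], the set of feasible supplies is
$$P=\{x\in\mathbb R_+^V\mid x(W)\ge p(W)\ \ (\emptyset\ne W\subseteq V)\}.$$

The two lemmas of this section follow the approach of Frank [4]. We include proofs for completeness.

**Lemma 2.1** *If $X\cap Y$, $X\setminus Y$ and $Y\setminus X$ are nonempty, then at least one of the following holds:*
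$$p(X)+p(Y)\le p(X\cap Y)+p(X\cup Y),\tag{2.1}$$
$$p(X)+p(Y)\le p(X\setminus Y)+p(Y\setminus X).\tag{2.2}$$

**Proof.** In (U), take a vertex of maximum demand in each of $X$ and $Y$. If one of them lies in $X\cap Y$, submodularity gives (2.1). Otherwise posimodularity gives (2.2).

In (D), submodularity gives (2.1) if $p(X)$ and $p(Y)$ are attained by terms of the same direction. Otherwise, by symmetry, let $p(X)=d^--u^-(X)$ and $p(Y)=d^+-u^+(Y)$. Submodularity of $u^-$ on $X$ and $V\setminus Y$ gives $u^-(X)+u^+(Y)\ge u^-(X\setminus Y)+u^+(Y\setminus X)$, and (2.2) follows. □

For $X\subseteq V$, let $h(X)$ be the maximum of $\sum_{W\in\mathcal W}p(W)$ over all families $\mathcal W$ of disjoint nonempty subsets of $X$, including the empty family. The function $h$ is nonnegative, monotone, and superadditive on disjoint sets. Moreover,
$$x(X)\ge h(X)\qquad(x\in P,\ X\subseteq V).\tag{2.3}$$

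A *base* is a vector $x\in P$ with $x(V)=h(V)$. For an ordering $v_1,\dots,v_n$ of $V$ with prefixes $X_i=\{v_1,\dots,v_i\}$, the *extreme supply* is defined by $x(v_i)=h(X_i)-h(X_{i-1})$.

**Lemma 2.2**

(i) *Every extreme supply is a base, and can be computed in strongly polynomial time. In particular, so can each value $h(X)$.*

(ii) *Given $y\in P$, a base $x\le y$ can be computed in polynomial time.*

(iii) *The function $h$ is supermodular, and some extreme supply is optimal for* (1.1).

**Proof.** For $x\in P$, call $W$ *tight* if $x(W)=p(W)$. We claim that $x(X)=h(X)$ whenever every $v\in X$ with $x(v)>0$ lies in a tight subset of $X$.

Cover these vertices by as few tight subsets of $X$ as possible, and subject to this minimize their total size. No member of the cover contains another. Suppose that two members intersect. If they satisfy (2.1), their union is tight. If they satisfy (2.2), both differences are tight and $x$ vanishes on the intersection. Either case contradicts the choice of the cover. The members are therefore disjoint, so $x(X)\le h(X)$, and (2.3) proves the claim.

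(i) For $i=1,\dots,n$, set
$$x(v_i)=\max\Big\{0,\ \max_{v_i\in W\subseteq X_i}\big(p(W)-x(W-v_i)\big)\Big\}.\tag{2.4}$$
Then $x\in P$, and the claim gives $x(X_i)=h(X_i)$ for all $i$. Hence $x$ is the extreme supply. Evaluating (2.4) takes two minimum cut computations in (D). In (U), it takes one for each choice of the vertex attaining $d(W)$.

(ii) Lower each coordinate in turn as far as feasibility permits, again using minimum cuts. Every positive coordinate then lies in a tight set, and the claim applies to $X=V$.

(iii) Given $X$ and $Y$, take the extreme supply $x$ of an ordering that has $X\cap Y$ and $X\cup Y$ as prefixes. Then
$$h(X\cap Y)+h(X\cup Y)=x(X)+x(Y)\ge h(X)+h(Y).$$
Thus the bases form the base polytope of a supermodular function, which is the convex hull of the extreme supplies [5]. The last assertion follows from (ii), since the cost is monotone and concave. □

## 3 Intractability of the Uniform Cost Problems

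We begin with the easy cost functions.

**Proposition 3.1** *If $c$ is affine on $(0,\infty)$, then* (1.1) *is polynomially solvable in* (U) *and* (D).

**Proof.** The cost of $x$ is a nonnegative combination of $x(V)$ and the size of the support of $x$. The support of a feasible supply meets every $W$ with $p(W)>0$. A smallest set $S$ with this property is a minimum source set, and can be found in polynomial time [1, 2]. Since $h(V\setminus S)=0$, the extreme supply of an ordering that starts with $V\setminus S$ is supported in $S$. It minimizes both quantities. □

**Theorem 3.2** *Fix a cost function $c$ that is not affine on $(0,\infty)$. Then* (1.1) *is strongly NP-hard in each of* (U) *and* (D). *Moreover, for some constant $\rho>0$ depending on $c$, it is NP-hard to approximate within $1+\rho/n^3$. Hence it has no fully polynomial-time approximation scheme unless* P = NP.

**Proof.** Choose rationals $a>0$ and $b\ge 2a$ such that $c$ is not affine on $[a,b]$, and put $\sigma=(c(b)-c(a))/(b-a)$. By concavity, $c$ lies strictly above its chord at the midpoint of $[a,b]$. Also $c(b)/b>\sigma$, since otherwise $c$ would be linear on $[0,b]$. Hence there is a constant $\gamma>0$ such that
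$$
\begin{aligned}
c(z)&\ge c(a)+\sigma(z-a)+\gamma\min\{z-a,\ b-z\}&&(a\le z\le b),\\
c(z)&\ge(\sigma+\gamma)z&&(0\le z\le b).
\end{aligned}\tag{3.1}
$$

We reduce from 3SAT [6]. Take a formula with $k\ge4$ clauses. Let $O_i$ be the set of the three literal occurrences in clause $i$, and let $O=\bigcup_iO_i$. Let $H$ be the graph on $O$ in which two occurrences are adjacent if they are in the same clause or are complementary. The formula is satisfiable if and only if $H$ has an independent set of size $k$. Such a set has one vertex in each $O_i$.

Put $\eta=a/(12k^2)$ and $\omega=a/(4k)$, so that $\eta\deg_H(s)\le\omega$ for all $s\in O$. We construct an undirected network on $V=\{t,m_1,\dots,m_k\}\cup O$ as follows.
$$
\begin{aligned}
&u(s,s')=\eta\quad(ss'\in E(H)),\qquad u(s,m_i)=b-\eta\deg_H(s)\quad(s\in O_i),\qquad u(m_i,t)=3b,\\
&d(s)=a+b\quad(s\in O),\qquad d(m_i)=2a+4b-\omega,\qquad d(t)=k(2a+b).
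\end{aligned}
$$
We have $u(\{s\})=b$ and $d(s)<d(m_i)<d(t)$. All numbers are $O(k)$ and have a common denominator of size $O(k^2)$. Every feasible $x$ satisfies
$$
\begin{gathered}
x(s)\ge a,\qquad x(O_i+m_i)\ge 2a+b-4\omega,\qquad x(V)\ge d(t),\\
x(V-s)\ge d(t)-b,\qquad x(V-s-s')\ge d(t)-2b+2\eta\quad(ss'\in E(H)).
\end{gathered}\tag{3.2}
$$

Suppose that the formula is satisfiable. Let $x^*$ equal $b$ on an independent set of size $k$, $a$ on the rest of $O$, and $0$ elsewhere. We verify $x^*(W)+u(W)\ge d(W)$ in three cases.

- **$t\in W$.** It suffices to route the whole supply $x^*(V)=d(t)$ to $t$. Each vertex of the independent set sends out $b$ by saturating all its edges. Every other $s\in O_i$ forwards its own supply and what it receives to $m_i$. This amount is at most $a+\omega\le b-\omega$. Finally, $m_i$ forwards at most $3b$ to $t$.
- **$t\notin W$ and $m_i\in W$ for some $i$.** The edge $m_it$ contributes $3b$, and each $s\in O_i$ contributes at least $\min\{x^*(s),b-\omega\}$. The sum is $d(m_i)$.
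- **$W\subseteq O$.** A singleton gives at least $a+b$. A larger set gives at least $2(a+b-\omega)\ge a+b$.

Thus $x^*$ is feasible, $h(V)=d(t)$, and the optimum is at most $C^*=k(2c(a)+c(b))$.

We next show that any feasible supply of cost less than $C^*+\gamma\eta$ yields an independent set of size $k$. Lower it to a base $x$ by Lemma 2.2 (ii). From $x(V)=d(t)$ and (3.2), we obtain $a\le x(s)\le b$ for $s\in O$, and
$$x(t)\le4k\omega=a,\qquad x(m_i)\le(2a+b)+4k\omega-3a=b.$$
We also obtain
$$x(s)+x(s')\le2b-2\eta\qquad(ss'\in E(H)).\tag{3.3}$$
Let $\hat x$ be obtained by rounding each $x(s)$, $s\in O$, to the nearer of $a$ and $b$, and setting the other coordinates to $0$. By (3.1),
$$\mathrm{cost}(x)\ge 3k\,c(a)+\sigma(d(t)-3ka)+\gamma\|x-\hat x\|_1=C^*+\gamma\|x-\hat x\|_1.$$
Hence $\|x-\hat x\|_1<\eta$. Let $S=\{s\mid\hat x(s)=b\}$. Since $\hat x(V)-x(V)=(b-a)(|S|-k)$ and $\eta<b-a$, we have $|S|=k$. Any two vertices of $S$ have total supply greater than $2b-\eta$, so $S$ is independent by (3.3).

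Computing $S$ requires no evaluation of $c$, and $\gamma\eta/C^*=\Omega(n^{-3})$. This proves the theorem for (U).

For (D), replace each edge by two opposite arcs of the same capacity. Add an arc $(t,m_i)$ of capacity $d(t)-d(m_i)$ for each $i$, and an arc $(m_i,s)$ of capacity $d(t)-d(s)$ for each $s\in O_i$. Set $d^-=d(t)$ and $d^+=0$.

A vertex of maximum demand in a set $W$ is either $t$ or the head of an added arc entering $W$. Hence $d^--u^-(W)\le d(W)-u(W)$, and $x^*$ remains feasible. Equality holds for all the sets used in (3.2), so the rest of the argument is unchanged. □

## 4 A Tree Decomposition of the Supply Requirements

The value $h(X)$ is the least total supply that a feasible solution can place in $X$. This section shows that $h$ decomposes along a tree.

For directed networks we use the following theorem of Bárász, Becker and Frank [2]. Call a nonempty set $W$ *in-solid* if $u^-(Y)>u^-(W)$ for every nonempty $Y\subsetneq W$, and define *out-solid* sets in the same way with $u^+$. Then there is a tree on $V$ in which every in-solid set and every out-solid set induces a subtree, and such a tree can be found in strongly polynomial time.

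For undirected networks, a tree structure on the minimal deficient sets was established in [15]. We give a direct argument for the form we need.

**Lemma 4.1** *One can find in strongly polynomial time a tree $T$ on $V$ such that*
$$h(X\cup Y)=h(X)+h(Y)$$
*whenever $X$ and $Y$ are disjoint and no edge of $T$ joins them.*

**Proof.** Call $W$ *essential* if $p(W)>p(W')$ for every nonempty $W'\subsetneq W$. Among the families attaining $h(X\cup Y)$, one of minimum total size consists of essential sets. It therefore suffices to find a tree in which every essential set induces a subtree.

In (D), an essential set is in-solid or out-solid, so the theorem of [2] applies.

In (U), let $T$ be a Gomory–Hu tree [8]. Thus deleting any edge $yz$ of $T$ splits $V$ into the two sides of a minimum $y$–$z$ cut. Suppose that an essential set $W$ is disconnected in $T$. Take $v\in W$ with $d(v)=d(W)$, and take $w$ in another component of $T[W]$. On the tree path from $v$ to $w$, let $z$ be the first vertex outside $W$ and let $y$ be its predecessor. Let $C$ be the component of $T-yz$ containing $z$.

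The set $C\setminus W$ contains $z$ but not $y$, so $u(C\setminus W)\ge u(C)$. Posimodularity gives $u(W\setminus C)\le u(W)$. Since $W\setminus C$ contains $v$ but not $w$, it is a nonempty proper subset of $W$ with $p(W\setminus C)\ge p(W)$. This is a contradiction. □

## 5 Approximation Algorithms for the Uniform Cost Problems

### 5.1 A Greedy Algorithm for All Cost Functions

For $S\subseteq V$ and $v\notin S$, define
$$g(S)=h(V\setminus S),\qquad\Delta(v\mid S)=g(S)-g(S+v).$$
The function $g$ is nonincreasing. By supermodularity, $\Delta(v\mid S)$ is nonincreasing in $S$. By Lemma 4.1,
$$\Delta(v\mid S)=h(R)-h(R-v),\tag{5.1}$$
where $R$ is the component of $T-S$ containing $v$.

The algorithm repeatedly builds the largest facility that a base can still contain.

**Algorithm** LARGEST_FIRST

**Input:** A network and demands in (U) or (D).

**Output:** A feasible supply $x$.

**Step 0.** $S_0:=\emptyset$.

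**Step 1.** For $i=1,\dots,n$, choose $w_i\notin S_{i-1}$ maximizing $\Delta(w_i\mid S_{i-1})$. Set $x(w_i):=\Delta(w_i\mid S_{i-1})$ and $S_i:=S_{i-1}+w_i$.

**Step 2.** Return $x$. □

The output is the extreme supply of the ordering $w_n,\dots,w_1$. It is therefore feasible, and $x(V\setminus S_i)=g(S_i)$ for all $i$.

**Lemma 5.1** *For every nonempty $S\subseteq V$, there is an index $i\le2|S|-1$ with $g(S_i)\le g(S)$.*

**Proof.** We construct sets $\emptyset=Z_0\subset Z_1\subset\cdots$ with $|Z_i|=i$, and stop when $S\subseteq Z_i$. Call a component of $T-Z_i$ *active* if it meets $S$. We maintain two properties, both of which hold for $i=0$.

(a) No active component meets $S_i$.

(b) $g(S_i)\le g(Z_i)$.

Suppose that $S\not\subseteq Z_i$, and let $w=w_{i+1}$. If $w$ lies in an active component $R$, let $Q$ be the smallest subtree containing $S\cap R$, and let $z$ be the vertex of $Q$ nearest to $w$. Otherwise let $z$ be any vertex of $S\setminus Z_i$. Put $Z_{i+1}=Z_i+z$.

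Every new active component is contained in an old one. In the first case, either $w=z$ or $z$ separates $w$ from $Q-z$. Hence in both cases $w$ lies in no new active component, and (a) is preserved.

The component of $T-Z_i$ containing $z$ is active. By (a), it is also a component of $T-(Z_i\cup S_i)$, and in particular $z\notin S_i$. The greedy choice, supermodularity and (5.1) give, in this order,
$$\Delta(w\mid S_i)\ge\Delta(z\mid S_i)\ge\Delta(z\mid S_i\cup Z_i)=\Delta(z\mid Z_i).$$
Thus (b) is preserved.

Finally, consider $2|S\setminus Z_i|$ minus the number of active components. This quantity is nonnegative and starts at $2|S|-1$. If $z\in S$, its first term drops by two, while at most one active component is lost. If $z\notin S$, then $z$ has degree at least two in $Q$, so the number of active components increases. The quantity thus decreases in every step. The construction stops at some $i\le2|S|-1$, and then $g(S_i)\le g(Z_i)\le g(S)$. □

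**Theorem 5.2** *In* (U) *and* (D), LARGEST_FIRST *runs in strongly polynomial time. Its output $x$ satisfies $\mathrm{cost}(x)\le2\,\mathrm{cost}(y)$ for every feasible supply $y$ and every cost function $c$.*

**Proof.** The time bound follows from Lemma 2.2. Fix $\theta>0$ and let $S=\{v\mid y(v)>\theta\}$. Take $i$ from Lemma 5.1, or $i=0$ if $S$ is empty. By (2.3),
$$\sum_v\min\{x(v),\theta\}\le i\theta+g(S_i)\le2|S|\theta+y(V\setminus S)\le2\sum_v\min\{y(v),\theta\}.$$
Now interpolate $c$ linearly between $0$ and the finitely many values taken by $x$ and $y$, and extend it by a constant beyond the largest value. The resulting function is a nonnegative combination of functions $\min\{z,\theta\}$. The theorem follows. □

### 5.2 Reduction to Labeling Problems

We turn to the approximation scheme. The capacities and demands are now rationals written in binary. The function $c$ is given by an oracle, and an arithmetic operation on its values counts as one step.

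After scaling the data and the argument of $c$, we may assume that the data are integral. Every extreme supply then has entries in $\{0,\dots,M\}$, where $M=h(V)$. We assume $M>0$ and $c(1)>0$, since otherwise every base is optimal. Let $OPT$ be the optimal value, and let $\varepsilon=1/q$ for a positive integer $q$.

For $z=0,\dots,M-1$, the chord of $c$ through $z$ and $z+1$ has slope $\sigma_z=c(z+1)-c(z)$ and intercept $\tau_z=c(z)-z\sigma_z$. The slopes are nonnegative and nonincreasing. The intercepts are nondecreasing, with $\tau_0=0$ and $\tau_z\le Mc(1)$. Define
$$K_0=0,\qquad K_j=\varepsilon c(1)(1+\varepsilon)^{j-1}\quad(j=1,\dots,J),$$
where $J=O(q\log(2qM))$ is the first index with $K_J\ge Mc(1)$. Let $s_j$ be the slope of the last chord whose intercept is at most $K_j$. It can be found by binary search. We have
$$c(\xi)\le\min_j(K_j+s_j\xi)\le(1+\varepsilon)c(\xi)\qquad(\xi=0,\dots,M).\tag{5.2}$$
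The first inequality holds because each extended chord lies on or above $c$ at the integers. For the second, use $j=0$ if $\xi=0$. Otherwise let $z=\xi-1$, so that $c(\xi)=\tau_z+\sigma_z\xi$, and take the first $j\ge1$ with $K_j\ge\tau_z$. Then $s_j\le\sigma_z$ and
$$K_j\le\max\{\varepsilon c(1),(1+\varepsilon)\tau_z\}\le\tau_z+\varepsilon c(\xi).$$

Put $\mu_j=s_{j-1}-s_j\ge0$. For a *labeling* $\ell:V\to\{0,\dots,J\}$, write $\{\ell<j\}$ for the set of vertices with label less than $j$, and define
$$F(\ell)=\sum_{v\in V}K_{\ell(v)}+\sum_{j=1}^J\mu_j\,h(\{\ell<j\}).$$

**Lemma 5.3** *From any labeling $\ell$, one can compute an extreme supply of cost at most $s_JM+F(\ell)$. Moreover, $s_JM+\min F\le(1+\varepsilon)OPT$.*

**Proof.** By (2.3), every base $x$ satisfies
$$\sum_v\big(K_{\ell(v)}+s_{\ell(v)}x(v)\big)=\sum_vK_{\ell(v)}+s_JM+\sum_j\mu_j\,x(\{\ell<j\})\ge s_JM+F(\ell).$$
Equality holds for the extreme supply of an ordering by nondecreasing labels. Together with (5.2), this gives the first assertion. For the second, take an optimal extreme supply $x$ and label each $v$ by an index attaining the minimum in (5.2) for $\xi=x(v)$. □

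We next separate labels of very different magnitude. For $r\in\{1,\dots,q^2\}$, cut the sequence $1,\dots,J$ after each index congruent to $r$ modulo $q^2$. We call the resulting intervals *bands*. For a band $I$ and a labeling $\ell:V\to\{0\}\cup I$, let
$$F_I(\ell)=\sum_{v\in V}K_{\ell(v)}+\sum_{j\in I}\mu_j\,h(\{\ell<j\}).$$

**Lemma 5.4** *Given a labeling $\ell_I$ for each band $I$, their pointwise maximum $\ell$ satisfies $F(\ell)\le\sum_IF_I(\ell_I)$. Moreover, for some $r$ we have $\sum_I\min F_I\le(1+\varepsilon)\min F$.*

**Proof.** The first assertion follows from the monotonicity of $h$.

Let $\ell^*$ minimize $F$. For $I=\{\alpha,\dots,\beta\}$, set $\ell_I(v)=0$ if $\ell^*(v)<\alpha$, and $\ell_I(v)=\min\{\ell^*(v),\beta\}$ otherwise. Then $\{\ell_I<j\}=\{\ell^*<j\}$ for $j\in I$. Therefore
$$\sum_IF_I(\ell_I)-F(\ell^*)=\sum_v\ \sum_{1\le j<\ell^*(v),\ j\equiv r\ (\mathrm{mod}\ q^2)}K_j.$$
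Since $\sum_{j<i}K_j\le qK_i$, the average of the right-hand side over $r$ is at most $\varepsilon\sum_vK_{\ell^*(v)}\le\varepsilon F(\ell^*)$. □

### 5.3 An Algorithm for One Band

Fix a band $I=\{\alpha,\dots,\beta\}$. We have $|I|\le q^2$ and $K_\beta\le e^qK_\alpha$. For $Z\subseteq V$ and $\ell:Z\to\{0\}\cup I$, define $f(\ell)$ by the formula for $F_I$ with $Z$ in place of $V$. Let $\mathrm{opt}(Z)$ be its minimum. Superadditivity of $h$ gives
$$\sum_i\mathrm{opt}(Z_i)\le\mathrm{opt}(Z)\qquad\text{for disjoint }Z_i\subseteq Z.\tag{5.3}$$

Root $T$ at any vertex. Let $Z$ induce a subtree of $T$, and let $Z_v$ consist of $v$ and its descendants in $Z$. For a labeling $\ell$ of $Z$, put
$$A_j(v)=\{\ell<j\}\cap(Z_v-v),\qquad y_j(v)=h(A_j(v)+v)-h(A_j(v)),\qquad y(v)=\sum_{j\in I}\mu_jy_j(v).$$
Lemma 4.1 and induction from the leaves give $h(\{\ell<j\})=\sum_{v:\,\ell(v)<j}y_j(v)$. Hence
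$$f(\ell)=\sum_{v\in Z}\Big(K_{\ell(v)}+\sum_{j\in I,\ j>\ell(v)}\mu_jy_j(v)\Big).\tag{5.4}$$
In this sum, a vertex with label $0$ contributes $y(v)\ge0$, and any other vertex contributes at least $K_\alpha$.

To *push* at a vertex $v$, replace the label of its parent $w$ by $\max\{\ell(w),\ell(v)\}$, and then set the label of $v$ to $0$. If $v$ is the root of $Z$, only the second step is performed.

**Lemma 5.5** *A push at $v$ increases $f$ by at most $y(v)$.*

**Proof.** The sum of the terms $K_{\ell(\cdot)}$ does not increase. For $j\in I$, let $B$ and $B'$ be the set $\{\ell<j\}$ before and after the push. If $j$ exceeds the old label of $v$, then $B'=B$. Otherwise $B'$ contains $v$ but not its parent, and $B'-v\subseteq B$. Lemma 4.1 then gives
$$h(B')=h(B'-v)+y_j(v)\le h(B)+y_j(v).$$
Multiplying by $\mu_j$ and summing proves the lemma. □

Let $\delta=\varepsilon K_\alpha$. From the leaves upward, define
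$$Y(v)=y(v)+\sum\{Y(w)\mid w\text{ is a light child of }v\},$$
where a vertex $w$ is *light* if $Y(w)<\delta$, and *heavy* otherwise. The values $y(v)$ and $Y(v)$ depend only on the labels in $Z_v-v$. A labeling is *normal* if every light vertex has label $0$.

**Lemma 5.6**

(i) *Some normal labeling $\ell$ of $Z$ has $f(\ell)\le(1+\varepsilon)\mathrm{opt}(Z)$.*

(ii) *A normal labeling $\ell$ has at most $f(\ell)/\delta$ heavy vertices.*

**Proof.** (i) Start with an optimal labeling $\ell^*$, and scan each vertex after all its descendants. Push whenever the scanned vertex is currently light and has a positive label. Once $v$ is reached, the labels in $Z_v-v$ never change again. Hence $y(v)$ and $Y(v)$ are final at that time, and the resulting labeling is normal.

Let $\Pi$ be the set of vertices at which we push. Each $v\in\Pi$ has $\ell^*(v)>0$ or has a child in $\Pi$. Thus $\Pi$ is covered by the maximal upward paths in $\Pi$ that start at vertices with $\ell^*>0$. There are at most $\mathrm{opt}(Z)/K_\alpha$ such paths.

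All vertices of such a path are light. If $w$ is its highest vertex, the sum of $y$ along the path is therefore at most $Y(w)<\delta$. By Lemma 5.5, the total increase of $f$ is at most $\delta\,\mathrm{opt}(Z)/K_\alpha=\varepsilon\,\mathrm{opt}(Z)$.

(ii) For a heavy vertex $v$, let $C_v$ consist of $v$ and the light vertices whose nearest heavy ancestor is $v$. These sets are disjoint, and $Y(v)=\sum_{w\in C_v}y(w)$. If $\ell(v)>0$, then $v$ contributes at least $K_\alpha\ge\delta$ to (5.4). Otherwise all labels in $C_v$ are $0$, and $C_v$ contributes $Y(v)\ge\delta$. □

Put $\Gamma=qK_\beta$ and $N=\lfloor\Gamma/\delta\rfloor\le q^2e^q$. The procedure SEARCH$(Z)$ scans $Z$ from the leaves upward. At each vertex, the labels already chosen determine whether it is light. A light vertex receives label $0$, and at a heavy vertex the procedure branches over all labels in $\{0\}\cup I$. A branch is abandoned at its $(N+1)$st heavy vertex. The procedure returns a cheapest completed labeling if one has value at most $\Gamma$, and otherwise *fails*. It explores at most $(q^2+1)^N$ branches.

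By Lemma 5.6 (ii), every normal labeling of value at most $\Gamma$ is completed. Together with Lemma 5.6 (i), this gives two properties.

**(S1)** If SEARCH$(Z)$ succeeds, its output has value at most $(1+\varepsilon)\mathrm{opt}(Z)$.

**(S2)** If SEARCH$(Z)$ fails, then $\Gamma<(1+\varepsilon)\mathrm{opt}(Z)$.

**Algorithm** BAND

**Input:** The instance, the rooted tree $T$, and a band $I=\{\alpha,\dots,\beta\}$.

**Output:** A labeling $\ell:V\to\{0\}\cup I$.

**Step 0.** $Z:=V$.

**Step 1. While** $Z\ne\emptyset$ and SEARCH$(Z)$ fails **do**

(I) Find $v\in Z$ such that SEARCH$(Z_v)$ fails, but SEARCH$(Z_w)$ succeeds for every child $w$ of $v$ in $Z$.

(II) Label each such $Z_w$ by the output of SEARCH$(Z_w)$. Set $\ell(v):=\beta$ and $Z:=Z\setminus Z_v$.

**Step 2.** If $Z\ne\emptyset$, label it by the output of SEARCH$(Z)$. Return $\ell$. □

**Lemma 5.7** BAND *calls* SEARCH *$O(n^2)$ times, and its output satisfies $F_I(\ell)\le(1+\varepsilon)^2\min F_I$.*

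**Proof.** There are at most $n$ iterations. In each of them, a lowest vertex $v$ for which SEARCH$(Z_v)$ fails can be used in (I).

Call the vertices chosen in (I) *separators*, and call the sets labeled by outputs of SEARCH *blocks*. A separator belongs to no set $\{\ell<j\}$ with $j\in I$, and no edge of $T$ joins two different blocks. By Lemma 4.1, $F_I(\ell)$ is the sum of the values of the blocks, plus $K_\beta$ for each separator.

Consider a set $Z_v$ removed in (II). By (S1) and (5.3), its blocks have total value at most $(1+\varepsilon)\mathrm{opt}(Z_v)$. By (S2), its separator costs
$$K_\beta=\varepsilon\Gamma<\varepsilon(1+\varepsilon)\mathrm{opt}(Z_v).$$
The block $Z$ of Step 2 has value at most $(1+\varepsilon)\mathrm{opt}(Z)$. The removed sets and this last block partition $V$, so (5.3) gives the bound. □

### 5.4 The Approximation Scheme

**Theorem 5.8** *Consider* (1.1) *in* (U) *or* (D), *with rational capacities and demands and an oracle for $c$. For every $\varepsilon\in(0,1]$, a feasible supply of cost at most $(1+\varepsilon)OPT$ can be computed in time $2^{2^{O(1/\varepsilon)}}$ times a fixed polynomial in the input size. If the capacities and demands are integral, so is the supply.*

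**Proof.** For each of the $q^2$ values of $r$, run BAND on every band and take the pointwise maximum of the outputs. Among the resulting labelings, let $\ell$ minimize $F$. By Lemmas 5.4 and 5.7, $F(\ell)\le(1+1/q)^3\min F$. Lemma 5.3 turns $\ell$ into an extreme supply of cost at most $(1+1/q)^4OPT$. An extreme supply is integral when the data are.

The running time is $(q^2+1)^{q^2e^q}$ times a polynomial in $q$ and the input size. For the accuracy $\varepsilon$ in the statement, take $q=\lceil8/\varepsilon\rceil$, so that $(1+1/q)^4\le e^{\varepsilon/2}\le1+\varepsilon$. □

The algorithms also apply to *fractional edge-connectivity augmentation*. Here we are given an undirected network and symmetric requirements $r(v,w)$. We may add real capacity between any pairs of vertices, and must make the edge-connectivity between each pair $v,w$ at least $r(v,w)$. Each vertex pays $c(z)$, where $z$ is the total new capacity incident to it.

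**Corollary 5.9** *For rational capacities and requirements, fractional edge-connectivity augmentation with a uniform cost function, given by an oracle, has an EPTAS. Moreover, one can compute in polynomial time a single augmentation that is a 2-approximation for all cost functions.*

**Proof.** Let $R(W)=\max\{r(v,w)\mid v\in W,\ w\notin W\}$, with $R(V)=0$, and put $p=R-u$. Lemma 2.1 holds for this function by [4], and (2.4) can be evaluated by $O(n^2)$ minimum cuts. The proof of Lemma 4.1 for (U) applies when $v\in W$ is taken from a pair attaining $R(W)$. Hence Theorems 5.2 and 5.8 hold for the corresponding polyhedron $P$.

For any feasible augmentation, the vector of new capacities at the vertices belongs to $P$. Conversely, given a rational $x\in P$, join a new vertex to each $v$ by an edge of capacity $x(v)$. The enlarged network meets all requirements. Scale its capacities to even integers. By Mader's splitting theorem, all edges at the new vertex can then be split off in pairs while preserving the edge-connectivities within $V$, and this takes polynomial time in the capacitated setting [4]. Deleting loops and scaling back gives a feasible augmentation with new capacity at most $x(v)$ at each $v$. □

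## 6 Conclusion

We have determined the complexity of the extended source location problem with arc-connectivity requirements and a uniform cost, for undirected networks and for directed networks with uniform demands. Cost functions that are affine on $(0,\infty)$ give polynomial problems. Every other cost function gives a strongly NP-hard problem, which has an EPTAS for rational data but no fully polynomial scheme unless P = NP. The logarithmic lower bound of [14] for undirected networks thus depends on costs that differ between vertices.

Two questions remain open. One is the best ratio that a single supply can guarantee for all cost functions, which Theorem 5.2 bounds by 2. The other is whether the dependence on $1/\varepsilon$ in Theorem 5.8 can be made singly exponential.
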